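# The Price of Asymmetry in Passive Network Fault Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

Passive flow telemetry cannot tell the uplinks of a symmetric Clos switch apart. Experiments with the Flock system showed that omitting links helps. We determine how many must be omitted.

Consider a leaf-spine fabric with $n$ leaves and $n/2$ spines under Flock's failure model. To localize every fault set with at most $d$ failed links per switch, it is necessary and sufficient to omit $\Theta(nd+d^3)$ links. This holds up to $d=\Theta(n^{2/3})$. Beyond that no wiring works, because faults can restore the symmetry that the wiring broke. Random omission is optimal up to constants once $d$ is at least logarithmic, and an explicit wiring is optimal for $d=O(\sqrt n)$. On both, a polynomial-time algorithm recovers the faults exactly from polynomially many flows.

## 1 Introduction

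A passive flow record gives a flow's endpoints and losses, but not the path that ECMP chose for it. In a complete leaf-spine fabric, all uplinks of a leaf therefore look alike, and even one failed link cannot be localized.

Harsh, Meng, Agrawal and Godfrey [1, §7.6] observed that their system, Flock, becomes more accurate on passive input as links are omitted from the topology. They attributed this to the splitting of classes of equivalent links. That explanation covers a single fault. Concurrent faults interact, since a path with two failed links looks like a path with one.

This raises a design question: *how many links must a fabric give up so that passive telemetry determines every fault set with at most $d$ faults per switch?*

Keeping every two spines distinguishable costs about $nd$ links. We show that this is the true cost only up to $d\approx\sqrt n$. Past that point, the cheaper way for faults to hide is to make two large *groups* of spines look alike. Our contributions are as follows.

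- **A tight cost.** The answer is $\Theta(nd+d^3)$ links, up to a ceiling of $\Theta(n^{2/3})$ faults per switch (Theorem 4). With traced paths, the complete fabric tolerates $n-2$.
- **A limit for every wiring.** Suppose a fraction $\delta$ of the links is omitted and each leaf may have $a$ faults. Then only $O(n\min\{\delta,\sqrt{\delta/a}\})$ faults per spine can be tolerated (Theorem 3).
- **Matching wirings and inference.** We attain this limit whenever the spine budget is at least the leaf budget. Inference solves $O(\log n)$ convex programs (Theorems 1 and 2).

## 2 Background and Motivation

### 2.1 What passive telemetry reveals

There are $n$ leaves and $w\le n/2$ spines. A *wiring* is a known matrix $A\in\{0,1\}^{n\times w}$ of present links, in which every spine has at least one link. A *fault set* is a 0/1 matrix $F\le A$. Links fail in both directions, and host links are healthy.

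We use the flow model of [1, Eq. (1)]. A flow between leaves $i\ne j$ takes one of their $W_{ij}=(AA^\top)_{ij}$ two-hop paths uniformly at random. A path is failed if either of its links is. Packets are bad independently, with probability $p_b$ on a failed path and $p_g<p_b$ otherwise.

The number of failed paths between $i$ and $j$ is the $(i,j)$ entry of
$$Y(F)=L(F)-FF^\top,\qquad L(F):=FA^\top+AF^\top. \tag{1}$$
A flow record is a mixture of two known distributions, with weight $Y_{ij}/W_{ij}$ on the failed one. Unlimited passive telemetry therefore reveals exactly the off-diagonal part of $Y(F)$.

### 2.2 Problem setup and goals

**Definition 1.** For integers $a,b\ge1$, a fault set is *$(a,b)$-bounded* if it has at most $a$ links at each leaf and at most $b$ at each spine. A wiring is *$(a,b)$-localizable* if distinct $(a,b)$-bounded fault sets give distinct off-diagonal parts of $Y$.

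We seek localizable wirings with few omitted links, together with efficient inference.

**Notation.** The norms $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ are entrywise, for matrices as well as vectors, and $\|\cdot\|$ is the operator norm. We write $J$ for an all-ones matrix and $P=I-J/n$ for the $n\times n$ centering projection. Multiplying by $P$ at most doubles $|\cdot|_\infty$. Throughout, $n$ exceeds an absolute constant.

### 2.3 Existing approaches

Flock's recovery guarantee [1, Theorem 2] assumes that each flow's path is known. So do the identifiability bounds of Boolean network tomography [2, 3].

Their usual sufficient condition asks for a measurement that the other faults leave untouched. Here the term $FF^\top$ can affect about $ab$ destinations of a leaf, so counting untouched destinations stops working at $a=b\approx\sqrt n$. To reach $n^{2/3}$, inference must succeed when this term affects every destination.

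## 3 Design

### 3.1 Wiring

Inference needs the omitted links to be well spread. Fix $\varepsilon=10^{-4}$, and let $T\ge16$ and $\gamma\le\varepsilon$ be the absolute constants chosen in Appendix A.1. For $0<\delta\le1/4$, put
$$B=A-(1-\delta)J,\qquad \sigma^2=\delta(1-\delta),\qquad \tau_k=T\max\{1,\sqrt{\delta k}\}.$$

**Definition 2.** A wiring is *$\delta$-spread* if the following hold. In (S1) and (S2), $k\le\gamma\delta n$ is any positive integer, and $x$ is any real vector with $|x|_\infty\le1$ and $|x|_1\le k$.

- **(S1)** For $G\in\{B,B^\top\}$ with $\nu$ rows, $\bigl||Gx|_2^2-\nu\sigma^2|x|_2^2\bigr|\le\varepsilon\delta n|x|_1$.
- **(S2)** $\sum_j\bigl(|(Bx)_j|-\tau_k\bigr)_+^2\le\varepsilon\delta n|x|_1$.
- **(S3)** $\|B\|\le T\sqrt n$ and $|B^\top\mathbf 1|_\infty\le T\sqrt{\delta n\log n}$.

Condition (S1) is a form of restricted isometry [4]. Condition (S2) says that the evidence about a leaf's faults is shared among many destinations.

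**Explicit wiring.** Let $w=n/2$, and let $\delta n\le\sqrt n/10$ be a positive even integer. Take $\Sigma\subset\mathbb Z_w$ of size $\delta n$ whose nonzero differences are all distinct. Such sets exist by Erdős and Turán [5]: for an odd prime $p$, the $p$ integers $2pt+(t^2\bmod p)$, $0\le t<p$, have distinct differences. These remain distinct modulo $w$ if $4p^2\le w$.

Split $\Sigma$ into equal halves $\Sigma_1,\Sigma_2$, and index the leaves by $\{1,2\}\times\mathbb Z_w$. Leaf $(h,x)$ omits the spines $x+\Sigma_h$.

**Theorem 1.** *The explicit wiring is $\delta$-spread. There is also a constant $C_0$ with the following property. If each link is omitted independently with probability $\delta\in[C_0\log n/n,\,1/4]$, then with probability $1-O(1/n)$ the wiring is $\delta$-spread and each spine omits at most $2\delta n$ links.*

### 3.2 Flow monitoring

Each flow is reduced to one bit. The bit is 1 with known probability $q_b$ on a failed path and $q_g$ on a healthy one. We require $q_b-q_g\ge1/2$ and $q_g\le1/n$. By Hoeffding's inequality, thresholding the bad-packet count over $O(\log n/(p_b-p_g)^2)$ packets gives such a bit.

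For each pair with $W_{ij}>0$, let $\bar q_{ij}$ be the average bit over $m$ independent flows, and set
$$\hat Y_{ij}=\hat Y_{ji}=W_{ij}\,\frac{\bar q_{ij}-q_g}{q_b-q_g}.$$
All other entries of $\hat Y$ are zero. Off the diagonal, $\hat Y$ is an unbiased estimate of $Y(F)$.

### 3.3 Inference algorithm

Let $\mathcal P$ be the polytope of real matrices $0\le X\le A$ with row sums at most $a$ and column sums at most $b$. The algorithm keeps a hypothesis $H$ and a bound $r$ on the number of links that $H$ gets wrong.

**Algorithm 1.** Set $H=0$ and $r=na$. Repeat the following while $r\ge1$, and then return $H$.

1. Let $Z$ be $\hat Y-Y(H)$ with its diagonal set to zero.
2. Minimize $\bigl|P\bigl(L(X-H)+E-Z\bigr)P\bigr|_2^2$ over $X\in\mathcal P$ and $E\in\mathbb R^{n\times n}$, subject to $|X-H|_1\le r$ and $|E|_1\le3br$.
3. Replace $H$ by the 0/1 point of $\mathcal P$ nearest to $X$ in $|\cdot|_2$, and halve $r$.

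**Intuition.** The variable $E$ absorbs the quadratic term of (1). Each wrongly classified link contributes $O(b)$ to $|E|_1$. Its linear signal has energy about $\delta n$, carried by entries of size at most about $\tau_{2a}$. Hiding that signal costs about $\delta n/\tau_{2a}$ in $|\cdot|_1$. The algorithm makes progress when $b$ is below this cost.

## 4 Analysis

All proofs are in Appendix A.

### 4.1 Runtime analysis

There are $O(\log n)$ rounds. Step 2 is a convex quadratic program of polynomial size, which is solvable in polynomial time on rational input [6]. Step 3 minimizes $\sum H_{is}(1-2X_{is})$ under degree constraints, which is a minimum-cost flow problem.

### 4.2 Accuracy analysis

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Let $A$ be $\delta$-spread, and let*
$$1\le a\le b\le cn\min\{\delta,\sqrt{\delta/a}\}.$$
*Then $A$ is $(a,b)$-localizable. For every $(a,b)$-bounded $F$, Algorithm 1 returns $F$ with probability $1-O(1/n)$, provided that*
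$$m\ge C\,\frac{b\log n}{\delta}\Bigl(1+\frac{ab}{\delta n}\Bigr).$$

The faults may be chosen with full knowledge of the wiring. For constant $a$, $b$ and $\delta$, the theorem localizes $\Theta(n)$ concurrent faults from $O(\log n)$ flows per leaf pair.

### 4.3 Limits of any wiring

**Theorem 3.** *Let $A$ be $(a,b)$-localizable, and let $\delta$ be the fraction of links it omits.*

1. *If $\delta\le1/2$ and $a\le w/4$, then $b\le\min\{4\delta n,\ 37n\sqrt{\delta/a}+1\}$.*
2. *If some leaf has at least $2a$ links, then $b\le26n/\sqrt a+1$.*

To see why, take two groups of $a$ spines, both attached to leaf $i$. A typical other leaf has almost equally many links into the two groups, with an imbalance of about $\sqrt{\delta a}$. Fail the surplus links. This takes about $n\sqrt{\delta a}$ faults, shared among $2a$ spines. Now no destination can tell whether $i$ has lost the first group or the second. The work in the proof is to share these faults evenly when the wiring is arbitrary.

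Setting $a=b=d$ answers our question.

**Theorem 4.** *Let $w=n/2$. There is an absolute constant $c'>0$ such that, for $1\le d\le c'n^{2/3}$, the least number of links omitted by a $(d,d)$-localizable wiring is*
$$\Theta(nd+d^3).$$
*For $d>27n^{2/3}$, no wiring is $(d,d)$-localizable.*

**Scope.** These results concern exact localization of worst-case faults in two-tier fabrics, with traffic between all leaf pairs. Theorem 3 uses Flock's assumption that a path is simply failed or healthy. The bounds are asymptotic, the constants are not optimized, and we report no experiments.

## 5 Related work

Ma et al. [2] and Bartolini et al. [3] bound the identifiability of failures from known paths. NetBouncer [7] and 007 [8] obtain paths by probing, and SpraySense [9] reads per-spine counters at the leaves. We know of no earlier bound on the asymmetry needed to localize concurrent faults from endpoint records alone.

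Our data are equivalent to the common-neighbor counts of the graph $A-F$. Reconstruction from such counts has been studied through heuristics and inference rules [10, 11], and Kim and Kirkland [12] study binary matrices with equal Gram matrices. The exchange of two balanced groups in Theorem 3 is a bipartite version of the switching of Godsil and McKay [13] and of Wang, Qiu and Hu [14]. What is new here is the per-vertex cost of creating such a configuration in an arbitrary graph, and the proof that spread wirings admit no substantially cheaper ambiguity of any kind.

Per-switch budgets correspond to local resilience [15] and to distributed sparsity, which Dasarathy et al. [16] study for linear sketches. Absorbing gross errors in an $\ell_1$-controlled variable is standard in robust regression [17]. The randomized rounding in Appendix A.1 follows Maurey's empirical method.

## 6 Conclusion

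Omitted links can substitute for path tracing. Their cost is linear in the fault budget up to about $\sqrt n$ faults per switch, and cubic up to about $n^{2/3}$. Beyond that, passive ECMP telemetry is ambiguous on every wiring. Three-tier fabrics, weighted multipath routing and approximate localization remain open.

## A Proofs

We use three standard facts [18]. Let $S$ be a sum of independent centered variables, each bounded by $K$ in absolute value, with total variance at most $v$.

- **Bernstein:** $\Pr(|S|\ge z)\le2\exp\bigl(-z^2/(2v+2Kz/3)\bigr)$.
- **Bennett**, in a weakened form for $K=1$: $\Pr(|S|\ge z)\le2\exp\bigl(-\tfrac z2\log(1+z/v)\bigr)$.
- **Operator norm:** an $n\times w$ matrix with $w\le n$ and independent centered entries in $[-1,1]$ has norm $O(\sqrt n)$ with probability at least $1-2e^{-n}$.

### A.1 Proof of Theorem 1

Call a vector *ternary* if its entries lie in $\{0,\pm1\}$. Any $x$ with $|x|_\infty\le1$ and $|x|_1\le k$ is a convex combination of ternary vectors that have support size at most $k$ and agree with $x$ in sign. On that orthant, the left side of (S2) is convex and the right side is linear. Also, $\tau_k$ is nondecreasing in $k$. So it suffices to check (S2) for ternary $x$ with support size exactly $k$.

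**Explicit wiring.** Let $R=J-A$. Its column sums are $\delta n$ and its row sums are $\delta w$. If leaf $(h,x)$ omits spines $s\ne t$, then $s-t$ determines the pair $(s-x,t-x)\in\Sigma^2$, and hence the leaf. So any two columns of $R$ share at most one 1, and the same follows for rows. We have
$$B^\top B=R^\top R-\delta^2nJ,\qquad BB^\top=RR^\top-\delta^2wJ.$$
The diagonal entries are $n\sigma^2$ and $w\sigma^2$ respectively. The other entries lie in $[-1,1]$, since $\delta^2n\le1$. The error in (S1) is therefore at most $|x|_1^2\le\gamma\delta n|x|_1$.

For (S2), let $z_j$ count the spines in the support of $x$ that leaf $j$ omits. Then $|(Bx)_j|\le z_j+1$, so the left side is at most $\sum_jz_j(z_j-1)\le k^2\le\gamma\delta nk$.

Finally, $B^\top\mathbf 1=0$ and $\|B\|^2\le\delta n+w\le n$, which gives (S3).

**Random wiring, ternary vectors.** Put $\eta=\varepsilon/14$. Fix $G\in\{B,B^\top\}$ and a ternary $x$ with support size $k\le k_0:=\lfloor\gamma\delta n\rfloor$. The coordinates $y_j=(Gx)_j$ are independent and centered. They satisfy $|y_j|\le k$ and have variance $k\sigma^2\le\mu:=\delta k$. Define
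$$U_j=y_j^2\,\mathbf 1\{|y_j|>\tau_k\},\qquad \phi(z)=\tfrac z2\log(1+z/\mu),\qquad \lambda=\frac{\log(1+1/\delta)}{4k}.$$

Since $\phi(z)/z^2$ decreases, $\lambda z^2\le\phi(z)/2$ for $0\le z\le k$. Integrating Bennett's bound gives $\mathbb E\,e^{3\phi(|y_j|)/4}\le7$. For $z\ge\tau_k\ge16$, Bernoulli's inequality gives $e^{\phi(z)/4}\ge(z^2/(16\mu))^2$, and hence $z^2e^{-\phi(z)/4}\le256\mu/T^2$. Together these yield
$$\mathbb E\,[U_je^{\lambda U_j}]\le1792\mu/T^2\le\eta\mu/2$$
for $T$ large enough. Using $e^u\le1+ue^u$ and Markov's inequality, we get
$$\Pr\Bigl(\sum_jU_j>\eta n\mu\Bigr)\le e^{-\lambda\eta n\mu/2}=\exp\bigl(-\tfrac\eta8\,\delta n\log(1+1/\delta)\bigr). \tag{2}$$

The variables $y_j^2-U_j$ lie in $[0,\tau_k^2]$ and have variance at most $\tau_k^2\mu$. By Bernstein's inequality, their sum deviates from its mean by more than $\eta n\mu$ with probability at most
$$2\exp\Bigl(-\frac{\eta^2}{3T^2}\min\{\delta nk,\,n\}\Bigr). \tag{3}$$

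The logarithm of the number of choices of $x$ is at most $k\log(2en/k)$. This is at most each of
$$\gamma\bigl(1+\log(2e/\gamma)\bigr)\,\delta n\log(1+1/\delta),\qquad \gamma n\log(2e/\gamma),\qquad k\log(2en).$$
Choose $\gamma$ small and then $C_0$ large. The exponents in (2) and (3) are then at least twice this logarithm, and at least $6\log n$. A union bound shows that, with probability $1-O(1/n)$, condition (S2) holds and
$$\bigl||Gx|_2^2-\nu\sigma^2k\bigr|\le2\eta\delta nk \tag{4}$$
for both choices of $G$ and all ternary $x$ with support size $k\le k_0$.

**Random wiring, real vectors.** Let $Q$ be the off-diagonal part of $G^\top G$. By (4) with $k=1$, the diagonal entries of $G^\top G$ are within $2\eta\delta n$ of $\nu\sigma^2$. So $|u^\top Qu|\le4\eta\delta n\ell$ for ternary $u$ with support size $\ell\le k_0$. For $\ell>k_0$, average this bound over the $k_0$-subsets of the support. In both cases,
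$$|u^\top Qu|\le4\eta\delta n\Bigl(\ell+\frac{\ell(\ell-1)}{k_0-1}\Bigr).$$

Given $x$ as in (S1), round each coordinate independently to $0$ or to its sign, so that the result $u$ has mean $x$. Then
$$\mathbb E\,u^\top Qu=x^\top Qx,\qquad \mathbb E\,\ell=|x|_1,\qquad \mathbb E\,\ell(\ell-1)\le k_0|x|_1.$$
Since $k_0\ge2$, we get $|x^\top Qx|\le12\eta\delta n|x|_1$. The diagonal adds at most $2\eta\delta n|x|_1$, which proves (S1).

For $T$ large, (S3) follows from the operator norm bound and Bernstein's inequality. With $C_0\ge T^2$, it also implies that each spine omits at most $2\delta n$ links. ∎

### A.2 Proof of Theorem 2

Take $c=\min\{\gamma/2,\ \varepsilon/(16T^2)\}$ and $\tau=\tau_{2a}$. The hypotheses give
$$2a\le2b\le\gamma\delta n,\qquad a\le n^{2/3},\qquad \tau b\le\sqrt2\,Tc\,\delta n\le\varepsilon\delta n. \tag{5}$$

We first show that an error with small $|\cdot|_1$ norm cannot cancel the linear signal.

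**Lemma 1.** *Let $D\in[-1,1]^{n\times w}$ have rows of $|\cdot|_1$ norm at most $2a$ and columns of $|\cdot|_1$ norm at most $2b$. For any $E\in\mathbb R^{n\times n}$, put $\Gamma=P(L(D)+E)P$. Then*
$$\delta n|D|_2^2\le6|\Gamma|_2^2+40\varepsilon\delta n|D|_1+43\tau|E|_1.$$

*Proof.* Put $\rho=\varepsilon\delta n|D|_1$, $V=DB^\top+BD^\top$ and $U=PVP$. Since $P\mathbf 1=0$, we have $U=PL(D)P$.

*Energy.* Apply (S1) to the rows and to the columns of $D$:
$$\begin{aligned}|V|_2^2&=2|DB^\top|_2^2+2\operatorname{tr}\bigl((B^\top D)^2\bigr)\ \ge\ 2|DB^\top|_2^2-2|B^\top D|_2^2\\&\ge2(n-w)\sigma^2|D|_2^2-4\rho\ \ge\ \tfrac34\delta n|D|_2^2-4\rho.\end{aligned}$$

*Centering.* Since $V$ is symmetric, (S3) and (5) give
$$|V|_2^2-|U|_2^2\le\tfrac2n|V\mathbf 1|_2^2\le\tfrac4n\bigl(|DB^\top\mathbf 1|_2^2+|BD^\top\mathbf 1|_2^2\bigr)\le8T^2(a\delta\log n+b)|D|_1\le\rho.$$
The last step also uses $b\le c\delta n$. Hence
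$$|U|_2^2\ge\tfrac34\delta n|D|_2^2-5\rho. \tag{6}$$

*Clipping.* Let $K$ be $DB^\top$ with its entries clipped to $[-\tau,\tau]$. By (S2), $|DB^\top-K|_2^2\le\rho$. Put $U_0=P(K+K^\top)P$ and $U_1=U-U_0$. Then $|U_0|_\infty\le8\tau$ and $|U_1|_2^2\le4\rho$. Since $PU_0P=U_0$,
$$|\Gamma-U_1|_2^2=|U_0+PEP|_2^2\ge|U_0|_2^2+2\langle U_0,E\rangle\ge|U_0|_2^2-16\tau|E|_1.$$
Thus $|U_0|_2^2\le2|\Gamma|_2^2+8\rho+16\tau|E|_1$, and so
$$|U|_2^2\le2|U_0|_2^2+8\rho\le4|\Gamma|_2^2+24\rho+32\tau|E|_1.$$
Combining this with (6) proves the lemma. ∎

**Sampling noise.** Let $\xi$ be $\hat Y-Y(F)$ with its diagonal set to zero. It is symmetric. We claim that, with probability $1-O(1/n)$,
$$|\xi|_\infty\le\varepsilon\delta n/b,\qquad |\xi PA|_\infty\le\varepsilon\delta n. \tag{7}$$

Each $\xi_{ij}$ is a sum of $m$ independent centered terms bounded by $n/m$. Since $Y_{ij}\le2a$, its variance is at most $4(W_{ij}^2q_g+2aW_{ij})/m\le5an/m$. The entries within a row of $\xi$ are independent. Each column of $PA=PB$ has entries in $[-1,1]$, and squared norm at most $2\delta n$ by (S1). Bernstein's inequality and a union bound give
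$$|\xi|_\infty=O\Bigl(\sqrt{\tfrac{an\log n}{m}}+\tfrac{n\log n}{m}\Bigr),\qquad |\xi PA|_\infty=O\Bigl(\sqrt{\tfrac{a\delta n^2\log n}{m}}+\tfrac{n\log n}{m}\Bigr).$$
The assumed bound on $m$, together with $a\le b$, yields (7).

**Progress in each round.** Assume (7). We show that $|F-H|_1\le r$ throughout. This is true at the start. Suppose it holds at the start of a round. By (1),
$$Z=L(F-H)+E^*+\xi,\qquad E^*=HH^\top-FF^\top-\operatorname{Diag}\bigl(Y(F)-Y(H)\bigr).$$
The matrix $FF^\top-HH^\top=(F-H)F^\top+H(F-H)^\top$ has $|\cdot|_1$ norm at most $2br$. The diagonal term has norm at most $r$, because $Y(F)_{ii}$ is the number of faults at leaf $i$. So $(F,E^*)$ is feasible in Step 2, with value $|P\xi P|_2^2$.

Let $(X,E)$ be the minimizer. Put $D=X-F$ and $\Gamma=P(L(D)+E-E^*)P$. Then $|D|_1\le2r$ and $|E-E^*|_1\le6br$. Optimality says that $|\Gamma-P\xi P|_2^2\le|P\xi P|_2^2$. By (7),
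$$|\Gamma|_2^2\le2\langle\Gamma,P\xi P\rangle=4\langle D,P\xi PA\rangle+2\langle E-E^*,P\xi P\rangle\le(16+48)\,\varepsilon\delta nr.$$
Lemma 1 and (5) now give
$$|D|_2^2\le(384+80+258)\,\varepsilon r\le r/8.$$
The new hypothesis $H'$ is at least as close to $X$ as $F$ is. Therefore
$$|H'-F|_1=|H'-F|_2^2\le4|D|_2^2\le r/2.$$
When $r<1$, the invariant forces $H=F$.

On exact input we have $\xi=0$, so the algorithm recovers every $(a,b)$-bounded $F$ from the off-diagonal part of $Y(F)$. Hence $A$ is $(a,b)$-localizable. ∎

### A.3 Proof of Theorem 3

**Lemma 2.** *Let $S_0$ be a set of $2a$ spines, and let $(N_j)$ be a finite list of subsets of $S_0$. Put $\theta_j=1-|N_j|/(2a)$ and $\Lambda=\sum_j\sqrt{\theta_j}$. Then there are disjoint sets $S^+,S^-\subset S_0$ with $a/2<|S^+|=|S^-|\le a$, and sets $K_j\subset N_j$ with $|K_j|\le a$, such that:*

- *each $N_j\setminus K_j$ meets $S^+$ and $S^-$ in equally many spines;*
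- *no spine lies in more than $\lceil26\Lambda/\sqrt a\rceil$ of the sets $K_j$.*

*Proof.* Sets with $\theta_j=0$ are automatically balanced, so we discard them. If none remain, the claim is trivial.

*Removing overused spines.* Split $S_0$ into $a$ pairs, and start with $S=S_0$. For the current $S$, write $n_j=|N_j\cap S|$ and
$$g(s)=\sum_{j:\,s\in N_j}\sqrt{\theta_j}\;n_j^{-2/3}\qquad(s\in S).$$
While some $s\in S$ has $g(s)>8\Lambda a^{-2/3}$, delete its pair from $S$.

Each time $j$ contributes to such a value $g(s)$, the count $n_j$ then drops. So the values that trigger deletions sum to at most
$$\Lambda\sum_{t=1}^{2a}t^{-2/3}\le3(2a)^{1/3}\Lambda<4a^{1/3}\Lambda.$$
Fewer than $a/2$ pairs are therefore deleted. At the end, $|S|>a$ and $g\le8\Lambda a^{-2/3}$ on $S$. Sets with $n_j=0$ are balanced, and we discard them too.

*Choosing the groups.* Independently for each remaining pair, send a random member to $S^+$ and the other to $S^-$. The imbalance
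$$\Delta_j=|N_j\cap S^+|-|N_j\cap S^-|$$
is a sum of $h_j\le\min\{n_j,\,2a\theta_j\}$ independent signs.

We have $h_j\le4\theta_jn_j$. This is immediate if $\theta_j\ge1/4$. Otherwise it follows from $n_j\ge|S|-2a\theta_j>a/2$.

Put $u_j=|\Delta_j|/\sqrt{\theta_jn_j}$. Since $\mathbb E\,\Delta_j^4\le3h_j^2$, we have $\mathbb E\,u_j^4\le48$. Fix an outcome with $\sum_j\sqrt{\theta_j}\,u_j^4\le48\Lambda$.

*Sharing the faults.* The larger of $N_j\cap S^+$ and $N_j\cap S^-$ has at least $\max\{|\Delta_j|,\,n_j/2\}$ elements. Spread a mass of $|\Delta_j|$ evenly over it, so that each element gets at most 1. By Hölder's inequality with weights $\sqrt{\theta_j}$, spine $s$ receives in total at most
$$2\sum_{j:\,s\in N_j}\frac{|\Delta_j|}{n_j}=2\sum_{j:\,s\in N_j}\sqrt{\theta_j}\;n_j^{-1/2}u_j\le2\,g(s)^{3/4}(48\Lambda)^{1/4}\le\frac{26\Lambda}{\sqrt a}.$$
By integrality of network flows, we can choose each $K_j$ to consist of $|\Delta_j|$ elements of the larger side, using no spine more than $\lceil26\Lambda/\sqrt a\rceil$ times. ∎

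**Two fault sets with the same telemetry.** Let leaf $i$ be attached to every spine in a set $S_0$ of size $2a$. Apply Lemma 2 to the sets $N_j=\{s\in S_0:A_{js}=1\}$ for $j\ne i$.

Define $F^+$ and $F^-$ as follows. In both, each leaf $j\ne i$ has failed links to $K_j$. In $F^\pm$, leaf $i$ has failed links to $S^\pm$.

Pairs that avoid $i$ see the same faults under both. The pair $(i,j)$ has
$$|K_j|+|(N_j\setminus K_j)\cap S^\pm|$$
failed paths, and this number does not depend on the sign. Both fault sets are $(a,\lceil26\Lambda/\sqrt a\rceil+1)$-bounded, so localizability forces
$$b\le\lceil26\Lambda/\sqrt a\rceil. \tag{8}$$
Since $\Lambda\le n$, part 2 follows.

For part 1, choose a leaf $i$ with at least $w/2$ links. Its spines omit at most $2\delta n$ links each on average. Let $S_0$ consist of the $2a$ of them that omit the fewest. Then $\sum_j\theta_j\le2\delta n$, so $\Lambda\le n\sqrt{2\delta}$ by Cauchy–Schwarz. Now (8) gives $b\le37n\sqrt{\delta/a}+1$.

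Finally, let $s,t$ be the two spines of $i$ that omit the fewest links. At most $4\delta n$ leaves are attached to exactly one of them. For each such leaf, fail that link. In addition, fail either $(i,s)$ or $(i,t)$. As above, the two fault sets give the same telemetry. Both are $(1,\lfloor4\delta n\rfloor+1)$-bounded, so $b\le4\delta n$. ∎

### A.4 Proof of Theorem 4

Let $c'=(c^2/4)^{1/3}$, with $c$ from Theorem 2.

**Necessity.** Let a $(d,d)$-localizable wiring omit $\delta n^2/2$ links, where $d\le c'n^{2/3}$. If $\delta>1/2$, we are done, because $nd+d^3\le2n^2$. Otherwise, Theorem 3(1) with $a=b=d$ gives
$$\delta\ge\frac d{4n},\qquad \delta\ge\frac{d(d-1)^2}{(37n)^2}.$$
So $\Omega(nd+d^3)$ links are omitted.

**Sufficiency.** If $d\le c\sqrt n/20$, use the explicit wiring, with $\delta n$ the least even integer that is at least $d/c$. Here $\delta d\le1$. For larger $d$, use a random wiring with
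$$\delta=\max\Bigl\{\frac d{cn},\ \frac{d^3}{c^2n^2}\Bigr\}\in\Bigl[\frac{C_0\log n}{n},\ \frac14\Bigr].$$
In both cases $d\le cn\min\{\delta,\sqrt{\delta/d}\}$. Theorems 1 and 2 give a $(d,d)$-localizable wiring that omits at most $\delta n^2=O(nd+d^3)$ links.

**The ceiling.** Let $d>27n^{2/3}$ and $a=\lceil n^{2/3}\rceil$, so that $d\ge4a$. If some leaf has at least $2a$ links, Theorem 3(2) shows that the wiring is not even $(a,d)$-localizable.

Otherwise there are fewer than $2an$ links in total, so some spine has fewer than $4a$ links. Failing all of them, or all but one, fails exactly the same paths. Both fault sets are $(d,d)$-bounded, so the wiring is not $(d,d)$-localizable. ∎
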